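# Pruning with Feedback Recovers Sparse Models under the Null Space Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic pruning with feedback updates a dense model with gradients taken at its pruned version. It is meant to undo premature pruning, but its original guarantee contains an error term that need not vanish. We prove that on least squares problems feedback finds the sparse solution exactly. If basis pursuit recovers all $\lceil 3k/2\rceil$-sparse vectors, then top-$k$ pruning with feedback and a small decay on the pruned weights recovers all $k$-sparse vectors, at a linear rate and from every initialization. The order $\lceil 3k/2\rceil$ is sharp for this scheme. Earlier guarantees for hard thresholding need an isometry-type condition, or a number of kept weights that grows with the condition number. Ours needs neither. The analysis extends to filter pruning, low-rank truncation, noisy and stochastic gradients, and projection onto arbitrary closed sets.

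## 1 Introduction

A pruning method has to decide which weights matter before it knows the solution, and on correlated data its first decisions are often wrong. Lin et al. (2020) addressed this with *dynamic pruning with feedback* (DPF). Pruned weights keep accumulating gradients and return once they are large enough. In their experiments this outperformed one-shot pruning, incremental pruning and several prune-and-regrow heuristics.

Their analysis does not explain the advantage. It bounds the suboptimality by a multiple of the average squared distance between the dense and the pruned iterate. That distance is produced by the algorithm and is not controlled, and one-shot pruning satisfies a bound of the same form. This leaves a basic question: *when a sparse solution exists, does feedback find it?*

For least squares there is a natural benchmark. Basis pursuit recovers all $r$-sparse solutions exactly when the data matrix has the *null space property* of order $r$. This property depends only on the kernel, so it allows arbitrarily bad conditioning. Guarantees for methods that keep the $k$ largest weights have required much more (Table 1). We show that feedback closes this gap up to a factor $3/2$ in the order. To our knowledge, this is the first global guarantee for a hard-thresholding gradient method under the null space property alone.

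**Contributions.**

- Global linear convergence to any $s$-sparse solution with any budget $k\ge s$, under the null space property of order $s+\lceil k/2\rceil$. This order is sharp for all $s$ and $k$. (Sec. 4)
- A pathwise stability bound for arbitrary projections. It gives single-pass learning with sample size logarithmic in the dimension, and recovery over any closed set from Gaussian data with any nonsingular covariance. (Sec. 4)
- Examples showing that the guarantee is lost if regrowth, memory or decay is removed. (Sec. 5)

| Scheme | Kept weights | Guarantee holds under |
|---|---|---|
| Magnitude pruning without regrowth | $k\ge s$ | can fail under our assumption (Prop. 5.1) |
| Iterative hard thresholding (IHT) | $k=s$ | restricted isometry, $\delta_{3k}<0.618$ |
| IHT with a larger budget | $k\gtrsim\kappa^2s$ | restricted condition number $\kappa$ |
| Reciprocal thresholding, regularized IHT | $k\gtrsim\kappa s$ | restricted condition number $\kappa$ |
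| Support exploration | $k=s$ | restricted isometry and a condition on the signal |
| **Feedback with decay (this work)** | any $k\ge s$ | null space property of order $s+\lceil k/2\rceil$ |

*Table 1: Recovery of an $s$-sparse least squares solution. References are in Section 2.*

## 2 Related work

**Pruning with feedback.** Gradients taken at a compressed model drive BinaryConnect (Courbariaux et al., 2015), the method of Wortsman et al. (2019), and DPF. Decay on the pruned weights is due to Zhou et al. (2021), under the name SR-STE. The algorithm we study is therefore not new. Dockhorn et al. (2021) analyze such updates as dual averaging.

The closest work is Mohamed et al. (2024). They combine a dense gradient accumulator with refitting on the selected support, and prove recovery under restricted isometry conditions stricter than those of standard methods. They also observe success on coherent problems that their theory does not cover. De Vazelhes et al. (2024) analyze a related iteration for the $k$-support norm under a signal-dependent condition.

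**Thresholding without feedback.** IHT (Blumensath & Davies, 2009) succeeds with $k=s$ if $\delta_{3k}<0.618$ (Zhao & Luo, 2023). Projected gradient descent on general nonconvex sets has been analyzed under near-isometry assumptions (Blumensath, 2011; Oymak et al., 2018; Traonmilin et al., 2024). For a large restricted condition number $\kappa$, the known budgets are $O(\kappa^2s)$ (Jain et al., 2014) and $O(\kappa s)$ (Liu & Barber, 2020; Axiotis & Sviridenko, 2022).

These last three results cover general convex losses and match the *loss* of the best $s$-sparse model, even when its residual is large. For that task a nearly linear dependence on $\kappa$ is conditionally necessary (Lin, Mirrokni & Woodruff, 2026). We bound the *parameter* error on quadratic losses, so there is no conflict.

**Convex relaxation.** The null space property characterizes recovery by $\ell_1$ and nuclear norm minimization (Foucart & Rauhut, 2013, Ch. 4). Cahill & Mixon (2014) characterize stable and robust recovery. Reweighted least squares converges under null space assumptions (Daubechies et al., 2010), but its iterates are dense. The problems in our main theorem were thus known to be tractable. What is new is that they are solved by a method that only ever evaluates models with $k$ weights.

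**Proof techniques.** We treat the compressor as a sector-bounded nonlinearity in a feedback loop, in the spirit of Lessard et al. (2016). Inequality (1) below is standard. For hard thresholding it is a case of the relative concavity bound of Liu & Barber (2020). Positivity of the function $G$ in (3) is a form of the truncated null space property of Wang & Yin (2010). The new steps are Lemma A.1 and the potential function in the proof of Theorem 4.4.

## 3 Method

We minimize $f(w)=\frac12\|Xw-y\|^2$ over $\mathbb R^d$, where the Hessian $A=X^\top X$ may be singular. This includes linear models, last layers and layer-wise reconstruction losses.

Let $C\subset\mathbb R^d$ be a closed set of compressed models with at least two points. We write $\tilde w$ for a point of $C$ nearest to $w$, with ties broken by any fixed rule. Given a gradient estimate $g_t$ at $\tilde w_t$, the scheme is

$$w_{t+1}=w_t-\gamma g_t-\lambda\,(w_t-\tilde w_t). \tag{DPF$_\lambda$}$$

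Unless stated otherwise, $g_t=\nabla f(\tilde w_t)$. The choice $\lambda=0$ is the method of Lin et al. (2020), and $\lambda=1$ is projected gradient descent. In between, pruned weights remember about $1/\lambda$ gradients.

**Three standard compressors.** Let $\sigma_1(w)\ge\sigma_2(w)\ge\cdots$ be one of the following lists, padded with zeros. Each comes with a constant $c$.

- *Magnitude pruning:* the absolute values of the entries, with $c=1$.
- *Filter pruning:* the Euclidean norms of the blocks of a fixed partition, with $c=1$.
- *Low-rank truncation:* the singular values of $w$ viewed as a matrix, with $c=2$.

The *size* of $w$ is the number of nonzero $\sigma_i(w)$, and $\|w\|_\star=\sum_i\sigma_i(w)$. The set $C$ consists of the models of size at most $k$, so $\tilde w$ keeps the $k$ leading components.

The matrix $X$ has the *null space property of order $r$* if

$$\sum_{i\le r}\sigma_i(h)<\sum_{i>r}\sigma_i(h)\qquad\text{for all }h\in\ker X\setminus\{0\}.$$

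## 4 Convergence Analysis

Fix a target $u\in C$, and let $L>0$ satisfy $\|X(x-u)\|^2\le L\|x-u\|^2$ for all $x\in C$. The value $L=\|X\|_{\rm op}^2$ always works. Expanding $\|w-\tilde w\|^2\le\|w-u\|^2$ gives

$$\psi(w):=\langle w-u,\tilde w-u\rangle\ \ge\ \tfrac12\|\tilde w-u\|^2. \tag{1}$$

**Convergence on strongly convex quadratics.** In the simplest case the original scheme has no error floor, for any compressor and any condition number.

**Proposition 4.1.** *Let $A\succeq\mu I$ with $\mu>0$, and let $y=Xu$, $\lambda=0$ and $0<\gamma<1/L$. Then*

$$\sum_{t\ge0}\|\tilde w_t-u\|^2\le\frac{\|w_0-u\|^2}{\gamma\mu(1-\gamma L)}.$$

**Convergence on overparametrized problems.** When $A$ is singular, many dense models fit the data and the scheme has to single out the sparse one. We use the parameters

$$0<\gamma\le\frac{\Delta}{8L},\qquad 0<\lambda\le\gamma\mu,\qquad \rho:=1-\frac{\lambda\Delta}{2}, \tag{2}$$

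where $\mu\in(0,L]$ and $\Delta\in(0,1]$ are specified in each statement.

**Theorem 4.2 (main result).** *Consider one of the three standard compressors, and let $1\le s\le k$. Suppose $X$ has the null space property of order $s+\lceil ck/2\rceil$, and put $L=\|X\|_{\rm op}^2$. There are $\mu$ and $\Delta$, depending only on $X,s,k$ and the compressor, such that the following holds. For every $u$ of size at most $s$, with $y=Xu$, for every $w_0$, and for all parameters satisfying (2),*

$$\|\tilde w_t-u\|^2\le\frac{64}{\lambda\Delta^2}\,\rho^{\,t}\,\|w_0-u\|^2\qquad\text{for all }t\ge0.$$

The constants can be read off a restricted eigenvalue. Define

$$G(h)=\sum_{i>s+ck}\sigma_i(h)-\sum_{i\le s}\sigma_i(h). \tag{3}$$

One may take $\Delta=\nu^2/(2+\nu^2)$ for any $\nu>0$ and $\mu\in(0,L]$ such that

$$\|Xh\|^2\ge\mu\|h\|^2\quad\text{whenever}\quad G(h)\le\nu\sqrt k\,\|h\|. \tag{4}$$

For constant $\nu$ and the largest allowed $\gamma$ and $\lambda$, relative accuracy $\varepsilon$ takes $O\big(\frac L\mu\log\frac{L}{\mu\varepsilon}\big)$ steps. Bad conditioning costs time, but no additional weights.

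The theorem improves on IHT even under restricted isometry. Cai & Zhang (2014) proved that $\delta_{2r}<1/\sqrt2$ implies $\ell_1$ recovery of all $r$-sparse vectors. For even $k=s$, it therefore suffices that $\delta_{3k}<1/\sqrt2\approx0.707$.

The order cannot be lowered, even by one.

**Theorem 4.3 (sharpness).** *Consider magnitude pruning and any $1\le s\le k$. There are a matrix $X$ with the null space property of order $s+\lceil k/2\rceil-1$ and an $s$-sparse $u$ such that the following holds for $y=Xu$. For all $0\le\lambda<\gamma\le1$, the scheme has an orbit of period two whose masks are disjoint from the support of $u$.*

**Convergence under perturbations.** Theorem 4.2 follows from a statement about arbitrary closed sets. We say that the *averaging condition* holds at $u$ with constants $(\mu,\Delta)$ if, for every finitely supported random vector $w$, the mean error $h=\mathbb E[\tilde w]-u$ satisfies

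$$\|h\|^2\le\frac{\|Xh\|^2}{\mu}+(1-\Delta)\,\mathbb E\,\psi(w). \tag{5}$$

We measure perturbations only along directions that lead to compressed models, using the seminorm

$$\|z\|_C=\sup_{x\in C\setminus\{u\}}\frac{|\langle z,x-u\rangle|}{\|x-u\|}\le\|z\|.$$

For magnitude pruning, $\|z\|_C\le\sqrt{2k}\,\|z\|_\infty$.

**Theorem 4.4.** *Assume (5) and (2), and run the scheme with arbitrary vectors $g_t$. Put $\xi_t=g_t-A(\tilde w_t-u)$ and*

$$z_t=(1-\lambda)^t(w_0-u)-\gamma\sum_{j<t}(1-\lambda)^{t-1-j}\xi_j.$$

*Then for every $T$,*

$$\sum_{t=0}^T\rho^{-t}\|\tilde w_t-u\|^2\le\frac{64}{\Delta^2}\sum_{t=0}^T\rho^{-t}\|z_t\|_C^2.$$

This does not assume that $u$ fits the data. Draw $J\in\{0,\dots,T\}$ independently, with $\Pr(J=t)\propto\rho^{-t}$. With exact gradients and $\lambda=\gamma\mu$, we obtain for every $y$

$$\mathbb E\|\tilde w_J-u\|^2\le\frac{128}{\Delta^2}\left(\frac{\rho^T}{\lambda}\|w_0-u\|_C^2+\frac{\|\nabla f(u)\|_C^2}{\mu^2}\right). \tag{6}$$

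Unlike the error term of Lin et al. (2020), the last term is fixed by the problem and does not depend on the trajectory.

Gradient noise enters Theorem 4.4 only through a moving sum. As a result, one sample per step is enough.

**Corollary 4.5 (single pass).** *Use magnitude pruning with $d\ge3$, and let $u$ be $k$-sparse. Let $(x_t,y_t)$ be i.i.d. with*

$$\|x_t\|_\infty\le1,\qquad y_t=\varphi(\langle u,x_t\rangle)+\epsilon_t,\qquad \mathbb E[\epsilon_t\mid x_t]=0,\qquad \mathbb E\epsilon_t^2\le\eta^2.$$

*Assume one of the following:*

- *$\varphi$ is the identity, and $A:=\mathbb E\,x_tx_t^\top$;*
- *$\varphi$ is the ReLU, $x_t$ has the same law as $-x_t$, and $A:=\frac12\mathbb E\,x_tx_t^\top$.*

*Let $A\succeq\mu I$ with $\mu>0$, define $L$ from $X=A^{1/2}$, and put $K=32e\,k\ln d$. Run the scheme with $g_t=(\varphi(\langle\tilde w_t,x_t\rangle)-y_t)x_t$, $0<\gamma\le\mu/(256KL)$ and $\lambda=\gamma\mu$. Then, with $\rho=1-\lambda/2$ and $T\ge1$,*

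$$\mathbb E\|\tilde w_J-u\|^2\le128\left(\frac{\|w_0-u\|_C^2}{e^{\gamma\mu T/2}-1}+\frac{K\gamma\eta^2}{\mu}\right).$$

Once $T/\ln T\ge1024KL/\mu^2$, we may take $\gamma=4\ln T/(\mu T)$. The noise term is then $O\big(\eta^2k\log d\log T/(\mu^2T)\big)$. The update for the ReLU is the one of Kakade et al. (2011), and the use of symmetry follows Goel et al. (2018).

**Extension to arbitrary compressors.** On Gaussian data, the averaging condition holds for any closed set once the sample size exceeds its squared Gaussian width, suitably scaled.

**Corollary 4.6.** *Fix a closed set $C$ and $u\in C$. Let $X$ have $n$ independent $N(0,\Sigma/n)$ rows, where $\Sigma\succeq\ell I$ and $\ell>0$. Put $\omega=\mathbb E_{x\sim N(0,\Sigma)}\|x\|_C$, and suppose $n\ge\max\{3,64\omega^2/\ell\}$. With probability at least $1-e^{-n/32}$, condition (5) holds with $\mu=\ell/16$ and $\Delta=1/2$.*

On this event Theorem 4.4 applies, after enlarging $L$ to be at least $\mu$. In particular $\tilde w_t\to u$ linearly when $y=Xu$.

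For example, a finite codebook has $\omega^2\le2\|\Sigma\|_{\rm op}\ln(2|C|)$. A nearest-codeword routine then suffices for exact recovery from $O(\operatorname{cond}(\Sigma)\log|C|)$ samples. Of $\Sigma$, the algorithm only needs the lower bound $\ell$.

## 5 Comparison with Other Schemes

The scheme differs from its competitors in three ways: weights can return, pruned weights have memory, and this memory fades. Theorem 4.2 fails if any one of these is removed.

**Proposition 5.1.** *Consider magnitude pruning with any budget $k\ge2$.*

**(a) No regrowth.** *There is an instance of Theorem 4.2 with $s=2$ and the following property. Along dense gradient descent from $0$ with step in $(0,1)$, exactly one weight has zero value and zero gradient throughout. Every $k$-sparse model that omits this weight has loss at least $\frac29f(0)$.*

**(b) No memory.** *There is an instance with $A\succ0$ and a $1$-sparse solution on which IHT, for every step size, fails to converge to the solution from some initialization.*

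**(c) No decay.** *For every $X$ with nontrivial kernel there is a $k$-sparse $u$ such that, with $y=Xu$, $\lambda=0$, $w_0=0$ and any step size, $\tilde w_t$ does not converge to $u$.*

In (a), ranking by magnitude, by gradient magnitude or by their product removes the essential weight first, at any time $t\ge1$. No one-shot or incremental schedule based on these rankings can recover.

## 6 Discussion

**Why feedback helps.** Up to the fading initialization, the dense model is a linear function of a moving average of past pruned models. This average can have a large support although every evaluated model is sparse. It provides the extra room that other methods obtain by increasing $k$.

If the mask kept oscillating, the average would nearly fit the data, so its error would lie near $\ker X$. Lemma A.1 shows that the null space property makes such an oscillation lose energy.

**Convergence of the mask.** For magnitude pruning, the mask contains the support of $u$ as soon as $\|\tilde w_t-u\|$ is below the smallest nonzero $|u_i|$. If $u$ has exactly $k$ nonzero entries, the mask is therefore eventually constant. This is a rigorous instance of the mask convergence observed by Lin et al. (2020).

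**Limitations.** Our results concern quadratic losses and perturbations of their gradients. They do not cover end-to-end training of deep networks. If the null space property barely holds, $\mu$ and $\Delta$ can be small and convergence slow. We do not know whether the order $s+k$ is sharp for low-rank truncation.

## References

- Axiotis, Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. ICML, 2022.
- Blumensath. Sampling and reconstructing signals from a union of linear subspaces. IEEE Trans. Inf. Theory, 2011.
- Blumensath, Davies. Iterative hard thresholding for compressed sensing. Appl. Comput. Harmon. Anal., 2009.
- Cahill, Mixon. Robust width: a characterization of uniformly stable and robust compressed sensing. arXiv:1408.4409, 2014.
- Cai, Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. IEEE Trans. Inf. Theory, 2014.
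- Courbariaux, Bengio, David. BinaryConnect. NeurIPS, 2015.
- Daubechies, DeVore, Fornasier, Güntürk. Iteratively reweighted least squares minimization for sparse recovery. Comm. Pure Appl. Math., 2010.
- de Vazelhes, Mukhoty, Yuan, Gu. Iterative regularization with k-support norm. arXiv:2401.05394, 2024.
- Dockhorn, Yu, Sari, Zolnouri, Partovi Nia. Demystifying and generalizing BinaryConnect. NeurIPS, 2021.
- Foucart, Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.
- Goel, Klivans, Meka. Learning one convolutional layer with overlapping patches. ICML, 2018.
- Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. GAFA Seminar, 1988.
- Jain, Tewari, Kar. On iterative hard thresholding methods for high-dimensional M-estimation. NeurIPS, 2014.
- Kakade, Kalai, Kanade, Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.
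- Lessard, Recht, Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.
- H. Lin, Mirrokni, Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
- T. Lin, Stich, Barba, Dmitriev, Jaggi. Dynamic model pruning with feedback. ICLR, 2020.
- Liu, Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. Inf. Inference, 2020.
- Mirsky. Symmetric gauge functions and unitarily invariant norms. Quart. J. Math., 1960.
- Mohamed, Malgouyres, Emiya, Chaux. Straight-through meets sparse recovery: the support exploration algorithm. ICML, 2024.
- Oymak, Recht, Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. IEEE Trans. Inf. Theory, 2018.
- Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- Traonmilin, Aujol, Guennec. Towards optimal algorithms for the recovery of low-dimensional models with linear rates. arXiv:2410.06607, 2024.
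- Wang, Yin. Sparse signal reconstruction via iterative support detection. SIAM J. Imaging Sci., 2010.
- Wortsman, Farhadi, Rastegari. Discovering neural wirings. NeurIPS, 2019.
- Zhao, Luo. Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms. Sci. China Math., 2023.
- Zhou et al. Learning N:M fine-grained structured sparse neural networks from scratch. ICLR, 2021.

## A Missing Proofs

Throughout, $e_t=w_t-u$, $v_t=\tilde w_t-u$, $\psi_t=\langle e_t,v_t\rangle$ and $\beta=1-\lambda$. By (1), $\|v_t\|^2\le2\psi_t$.

### A.1 The feedback loop

*Proof of Proposition 4.1.* Here $e_{t+1}=e_t-\gamma Av_t$. Hence

$$\begin{aligned}
\langle e_{t+1},A^{-1}e_{t+1}\rangle&=\langle e_t,A^{-1}e_t\rangle-2\gamma\psi_t+\gamma^2\|Xv_t\|^2\\
&\le\langle e_t,A^{-1}e_t\rangle-\gamma(1-\gamma L)\|v_t\|^2.
\end{aligned}$$

Sum over $t$ and use $A^{-1}\preceq I/\mu$. ∎

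*Proof of Theorem 4.4.* Let $M=I-(\gamma/\lambda)A$. This matrix is symmetric but in general indefinite. The update reads

$$e_{t+1}=\beta e_t+\lambda Mv_t-\gamma\xi_t.$$

Starting from $a_0=0$ and $P_0=0$, define

$$a_{t+1}=\beta a_t+\lambda v_t,\qquad P_{t+1}=\beta P_t+\lambda\psi_t,\qquad q_t=\langle Ma_t,a_t\rangle.$$

By induction, $e_t=Ma_t+z_t$ and $P_t\ge0$.

*Upper bound on $q_t$.* Let $w$ equal $w_j$ with probability $\lambda\beta^{t-1-j}$ for $j<t$, and equal $u$ with probability $\beta^t$. Since $\tilde u=u$, we have $\mathbb E\tilde w-u=a_t$ and $\mathbb E\psi(w)=P_t$. By (5) and $\gamma/\lambda\ge1/\mu$,

$$q_t\le(1-\Delta)P_t. \tag{7}$$

*Lower bound on $q_{t+1}$.* Expanding the quadratic form and substituting $Ma_t=e_t-z_t$ gives

$$q_{t+1}=\beta^2q_t+2\beta\lambda\big(\psi_t-\langle z_t,v_t\rangle\big)+\lambda^2\|v_t\|^2-\lambda\gamma\|Xv_t\|^2.$$

By (2) and $\mu\le L$, we have $\lambda\le\gamma L\le\Delta/8$. Thus $2\beta\ge2-\Delta/4$ and $\gamma\|Xv_t\|^2\le\frac\Delta4\psi_t$. Moreover,

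$$2|\langle z_t,v_t\rangle|\le2\|z_t\|_C\sqrt{2\psi_t}\le\tfrac\Delta4\psi_t+\tfrac8\Delta\|z_t\|_C^2.$$

Combining these estimates,

$$q_{t+1}\ge\beta^2q_t+\lambda\big(2-\tfrac{3\Delta}4\big)\psi_t-\tfrac{8\lambda}\Delta\|z_t\|_C^2. \tag{8}$$

*The potential.* Put $\Lambda_t=(2-\Delta)P_t-q_t$. Then $\Lambda_0=0$, and $\Lambda_t\ge P_t\ge0$ by (7). By (8),

$$\Lambda_{t+1}\le\big[(2-\Delta)\beta P_t-\beta^2q_t\big]-\tfrac{\lambda\Delta}4\psi_t+\tfrac{8\lambda}\Delta\|z_t\|_C^2.$$

Subtracting the bracket from $\rho\Lambda_t$ leaves

$$\lambda\Big(2\big(1-\tfrac\Delta2\big)^2P_t-\big(2-\lambda-\tfrac\Delta2\big)q_t\Big).$$

This is nonnegative by (7), because $0\le2-\lambda-\Delta/2\le2$ and $(1-\Delta/2)^2\ge1-\Delta$. Therefore

$$\Lambda_{t+1}+\tfrac{\lambda\Delta}8\|v_t\|^2\le\rho\Lambda_t+\tfrac{8\lambda}\Delta\|z_t\|_C^2.$$

Multiply by $\rho^{-t}$ and sum over $0\le t\le T$. The potential terms telescope, and the claim follows. ∎

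Since $\rho\ge\beta$, we also have

$$\sum_{t\ge0}\rho^{-t}\beta^{2t}\le\frac1\lambda. \tag{9}$$

*Proof of (6).* Exact gradients give $\xi_t=\nabla f(u)$. With $\lambda=\gamma\mu$, it follows that $\|z_t\|_C\le\beta^t\|e_0\|_C+\|\nabla f(u)\|_C/\mu$. Square this, apply Theorem 4.4 and (9), and divide by $\sum_{t\le T}\rho^{-t}\ge\rho^{-T}$. ∎

### A.2 From the null space property to the averaging condition

**Lemma A.1.** *Consider one of the three standard compressors, and let $u$ have size at most $s\le k$. Let $w$ be a finitely supported random vector and $h=\mathbb E\tilde w-u$. If $G(h)>0$, then*

$$\mathbb E\,\psi(w)\ge\|h\|^2+\frac{G(h)^2}{2k}.$$

*Proof.* Fix a value of $w$ and put $\tau=\sigma_k(w)$. Let $\Pi$ be the orthogonal projection onto the pruned part. For magnitude and filter pruning, $\Pi$ sets the $k$ kept entries or blocks to zero. For matrices, $\Pi Z=(I-UU^\top)Z(I-VV^\top)$, where $U$ and $V$ contain the $k$ kept singular vectors. The following facts hold in all three cases.

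1. $\Pi\tilde w=0$, $\ w-\tilde w=\Pi w$, and $\sigma_1(\Pi w)\le\tau$.
2. If $p=\Pi p$ and $\sigma_1(p)\le\tau$, then $\tilde w$ is a nearest point of $C$ to $\tilde w+p$.
3. $\sigma_{i+ck}(x)\le\sigma_i(\Pi x)\le\sigma_i(x)$ for all $x$ and $i$.
4. $\|a+b\|_\star\ge\sum_i|\sigma_i(a)-\sigma_i(b)|$ for all $a,b$.

For matrices, fact 2 is the Eckart–Young theorem, and fact 3 is interlacing under deletion of $k$ rows and $k$ columns. Fact 4 is the inequality of Mirsky (1960). It passes to vectors through diagonal matrices, and to blocks by the triangle inequality in each block. Recall also that $\|\cdot\|_\star$ is the norm dual to $\sigma_1$.

By fact 1,

$$\psi(w)=\|\tilde w-u\|^2-\langle\Pi w,\Pi u\rangle\ge\|\tilde w-u\|^2-\tau\|\Pi u\|_\star. \tag{10}$$

We bound the last term by comparing $u$ with the mean model $u+h$.

Let $x\in C$. For $p$ as in fact 2, we have $\|p\|^2\le\|\tilde w+p-x\|^2$, that is, $\langle p,\Pi x\rangle\le\frac12\|x-\tilde w\|^2$. Maximizing over $p$ gives

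$$\tau\|\Pi x\|_\star\le\tfrac12\|x-\tilde w\|^2.$$

By facts 1 and 3, $\Pi x=\Pi(x-\tilde w)$ has size at most $k$. Hence also

$$\|\Pi x\|_\star^2\le k\|x-\tilde w\|^2.$$

Now take $x=\tilde w'$ for an independent copy $w'$ of $w$, and average over $w'$ only. Write $N=\|\Pi(u+h)\|_\star$ and $D=\mathbb E_{w'}\|\tilde w'-\tilde w\|^2$. Jensen's inequality gives

$$\tau N\le D/2,\qquad N^2\le kD. \tag{11}$$

Since $\Pi u$ has size at most $s$, facts 4 and 3 give

$$N\ge\|\Pi u\|_\star-\sum_{i\le s}\sigma_i(\Pi h)+\sum_{i>s}\sigma_i(\Pi h)\ge\|\Pi u\|_\star+G(h).$$

In particular $N\ge G(h)>0$. Together with (11),

$$\tau\|\Pi u\|_\star\le\frac{D}{2N}\big(N-G(h)\big)\le\frac D2-\frac{N\,G(h)}{2k}\le\frac D2-\frac{G(h)^2}{2k}.$$

Insert this into (10) and average over $w$. The claim follows from the variance identity $\frac12\mathbb ED=\mathbb E\|\tilde w-u\|^2-\|h\|^2$. ∎

*Proof of Theorem 4.2.* Let $r=s+\lceil ck/2\rceil$ and $h\in\ker X\setminus\{0\}$. Then

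$$G(h)=\Big(\sum_{i>r}\sigma_i(h)-\sum_{i\le r}\sigma_i(h)\Big)+\Big(\sum_{s<i\le r}\sigma_i(h)-\sum_{r<i\le s+ck}\sigma_i(h)\Big).$$

The first bracket is positive by assumption. The second is nonnegative, since the $\sigma_i$ are nonincreasing and its first sum has at least as many terms as its second.

The function $G$ is continuous and positively homogeneous. So there is $\nu>0$ with $G(h)>\nu\sqrt k$ for all unit vectors $h\in\ker X$. The unit vectors with $G(h)\le\nu\sqrt k$ form a compact set disjoint from $\ker X$. Hence (4) holds for some $\mu\in(0,L]$.

Take any $\nu,\mu$ satisfying (4), and put $\Delta=\nu^2/(2+\nu^2)$. We verify (5) for $h=\mathbb E\tilde w-u$.

- If $G(h)\le\nu\sqrt k\|h\|$, then $\|h\|^2\le\|Xh\|^2/\mu$ by (4).
- Otherwise Lemma A.1 gives $\mathbb E\psi\ge(1+\nu^2/2)\|h\|^2$, that is, $\|h\|^2\le(1-\Delta)\mathbb E\psi$.

Both terms on the right of (5) are nonnegative, so (5) holds in either case. Finally, apply Theorem 4.4 with $\xi_t=0$ and $z_t=\beta^te_0$. Keep only the last term on the left, and use (9) on the right. ∎

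### A.3 Sharpness

*Proof of Theorem 4.3.* Split $d=s+2k$ coordinates into blocks of sizes $s,k,k$. We write $(\cdot,\cdot,\cdot)$ for vectors that are constant on each block. With $b=k/s\ge1$, set

$$u=(b,0,0),\qquad h=(-b,1,1),\qquad X=A=I-hh^\top/\|h\|^2.$$

The kernel is spanned by $h$, and $\|h\|_1=3k$. The $s+\lceil k/2\rceil-1$ largest magnitudes of $h$ sum to $k+\lceil k/2\rceil-1<3k/2$. So the null space property of this order holds.

We have $\|h\|^2=k(b+2)$ and $\langle h,u\rangle=-kb$. Hence $Au=\theta\,(2,1,1)$ with $\theta=b/(b+2)$. Put

$$\varepsilon=\frac{\gamma-\lambda}{2-\lambda}\in(0,1),\qquad\alpha=\frac{2\gamma\theta}{\gamma\theta+\lambda(1-\varepsilon)},\qquad w_0=\alpha\,(1-\varepsilon,\,1,\,1-\varepsilon).$$

Then $\tilde w_0=\alpha(0,1,0)=\frac\alpha2(u+h)+\frac\alpha2(0,1,-1)$. Since $(0,1,-1)\perp h$,

$$\begin{aligned}
\nabla f(\tilde w_0)&=\big(\tfrac\alpha2-1\big)\theta\,(2,1,1)+\tfrac\alpha2(0,1,-1),\\
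w_0-\tilde w_0&=\tfrac{\alpha(1-\varepsilon)}2\big[(2,1,1)-(0,1,-1)\big].
\end{aligned}$$

In the update, the multiples of $(2,1,1)$ cancel by the choice of $\alpha$. Since $\gamma-\lambda(1-\varepsilon)=2\varepsilon$, what remains is

$$w_1=w_0-\alpha\varepsilon(0,1,-1)=\alpha\,(1-\varepsilon,\,1-\varepsilon,\,1).$$

The instance is symmetric in the last two blocks, so $w_2=w_0$. The mask alternates between these two blocks. ∎

### A.4 The corollaries

*Proof of Corollary 4.5.* Since $A\succeq\mu I$, condition (5) holds with $\Delta=1$. Also $\mu\le\min\{1,L\}$, so (2) holds.

For symmetric $x$ we have $\mathbb E[\max\{\langle w,x\rangle,0\}\,x]=\frac12\mathbb E[xx^\top]w$. So in both cases $\xi_t$ is a martingale difference sequence. Let $r_t=\varphi(\langle\tilde w_t,x_t\rangle)-y_t$. Since $\|g_t\|_\infty\le|r_t|$ and $\varphi$ is $1$-Lipschitz,

$$\mathbb E\|\xi_t\|_\infty^2\le4\,\mathbb Er_t^2\le4\big(2L\,\mathbb E\|v_t\|^2+\eta^2\big).$$

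All these moments are finite, by induction on $t$.

For $p\ge2$, martingale differences satisfy $\mathbb E\|\sum_j\zeta_j\|_p^2\le(p-1)\sum_j\mathbb E\|\zeta_j\|_p^2$, by the 2-smoothness of $\ell_p$ (Pinelis, 1994). Taking $p=2\ln d$ gives the same inequality for $\|\cdot\|_\infty$ with constant $2e\ln d$. Together with $\|\cdot\|_C\le\sqrt{2k}\|\cdot\|_\infty$, this yields

$$\mathbb E\|z_t\|_C^2\le2\beta^{2t}\|e_0\|_C^2+K\gamma^2\sum_{j<t}\beta^{2(t-1-j)}\big(2L\,\mathbb E\|v_j\|^2+\eta^2\big).$$

Let $Z=\sum_{t\le T}\rho^{-t}\mathbb E\|v_t\|^2$ and $W=\sum_{t\le T}\rho^{-t}$. For each $j$,

$$\sum_{t>j}\rho^{-t}\beta^{2(t-1-j)}=\frac{\rho^{-j}}{\rho-\beta^2}\le\frac{\rho^{-j}}\lambda.$$

Theorem 4.4, inequality (9) and $\gamma^2/\lambda=\gamma/\mu$ now give

$$Z\le\frac{128}\lambda\|e_0\|_C^2+\frac{64K\gamma}\mu\big(2LZ+\eta^2W\big).$$

The coefficient of $Z$ on the right is at most $1/2$. Rearrange and divide by $W\ge\frac2\lambda(e^{\lambda T/2}-1)$. ∎

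*Proof of Corollary 4.6.* Write $X=\Gamma\Sigma^{1/2}/\sqrt n$, where $\Gamma$ has i.i.d. standard normal entries. For a subset $S$ of the unit sphere, Gordon's theorem (1988) states that with probability at least $1-e^{-a^2/2}$,

$$\inf_{p\in S}\|\Gamma p\|\ge\sqrt{n-1}-\mathbb E_{g\sim N(0,I)}\sup_{p\in S}\langle g,p\rangle-a.$$

Let $B$ be the convex hull of the vectors $\pm(x-u)/\|x-u\|$ for $x\in C\setminus\{u\}$. Let $S$ consist of the unit vectors in $2\ell^{-1/2}\Sigma^{1/2}B$. The expected supremum is at most $2\omega/\sqrt\ell\le\sqrt n/4$. Take $a=\sqrt n/4$ and use $\sqrt{n-1}\ge\frac34\sqrt n$. With the stated probability, $\|\Gamma p\|\ge\sqrt n/4$ on $S$.

On this event, consider $h=\mathbb E\tilde w-u$. If $\|h\|^2\le\frac12\mathbb E\psi$, then (5) holds.

Otherwise (1) gives $\mathbb E\|\tilde w-u\|<2\|h\|$. Since $h\in(\mathbb E\|\tilde w-u\|)\,B$, we get $h/\|h\|\in2B$, and so $\Sigma^{1/2}h/\|\Sigma^{1/2}h\|\in S$. Thus $\|Xh\|\ge\frac14\|\Sigma^{1/2}h\|\ge\frac14\sqrt\ell\,\|h\|$, and (5) holds again. ∎

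### A.5 The counterexamples

*Proof of Proposition 5.1.* In each part $y=Xu$.

**(a)** In dimension $m+2$, let

$$u=(1,1,0,\dots,0),\qquad h=(1,2,m^{-1/2},\dots,m^{-1/2}),\qquad X=A=I-hh^\top/6.$$

Since $\|h\|^2=6$, the matrix $A$ is the projection onto $h^\perp$. Choose $m\ge2k$ with $m>3\sqrt m+2\lceil k/2\rceil$. Then the null space property of order $2+\lceil k/2\rceil$ holds.

Dense gradient descent has iterates $(1-(1-\gamma)^t)Au$ and gradients $-(1-\gamma)^tAu$. The vector $Au=u-h/2$ vanishes in the second coordinate and nowhere else.

A $k$-sparse $x$ with $x_2=0$ vanishes on at least half of the last $m$ coordinates. Therefore

$$2f(x)=\min_a\|x-u-ah\|^2\ge\min_a\big[(1+2a)^2+a^2/2\big]=\tfrac19,$$

whereas $2f(0)=\|Au\|^2=\frac12$.

**(b)** Let $d=k+1$, $b=1/(4\sqrt k)$, $u=(1,0,\dots,0)$ and $p=(0,4b,\dots,4b)$. The vectors $u,p$ are orthonormal. Let $A$ act as

$$\begin{pmatrix}2b^2&b\\ b&1\end{pmatrix}$$

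in the basis $(u,p)$, and as the identity on the orthogonal complement. Then $A\succ0$.

A gradient step from $(b+a)p$ leads to $(b+(1-\gamma)a)\,p+\gamma b(b-a)\,u$. The first coordinate is then pruned whenever

$$4\,|b+(1-\gamma)a|>\gamma\,|b-a|.$$

For $\gamma<4$ this holds at $a=0$, so $bp$ is a fixed point of IHT. For $\gamma\ge4$ it holds for all $|a|\ge2b$, because $4(\gamma-\frac32)>\frac32\gamma$. In that case each step multiplies $|a|$ by $\gamma-1$, and the iterates diverge.

**(c)** Fix $h\in\ker X\setminus\{0\}$. All gradients are orthogonal to $h$, so $\langle w_t,h\rangle=0$ for all $t$. Hence

$$|\langle\tilde w_t,h\rangle|=|\langle w_t-\tilde w_t,h\rangle|\le\sigma_k(\tilde w_t)\,\|h\|_1.$$

Convergence of $\tilde w_t$ to $u$ would force $|\langle u,h\rangle|\le\sigma_k(u)\|h\|_1$. This fails if $u_i=1$ for some $i$ with $h_i\ne0$, and the other $k-1$ nonzero entries of $u$ are small enough. ∎
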